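# Real-Time Selection with Exact Individual and Interactive Control at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidates arrive one at a time, and each must be accepted or declined without its response being seen. Huo, Lu, Ren and Zou (2024) asked for selections that keep both an average cost and an average pairwise similarity below given levels. With $N$ labeled samples, they met these constraints up to an error of order $N^{-\beta/(2\beta+1)}\sqrt{\log N}$. Their result needs a sufficient score with $\beta$-Hölder densities, and it replaces the similarity constraint by a surrogate. We give a procedure that meets both constraints exactly, in their original form, for every distribution and every bounded symmetric similarity. It also controls the surrogate exactly, up to a chosen cap on the number of selections. In the earlier model, under a stability condition, its regret on long streams against the best selection in hindsight is $O(N^{-\beta/(2\beta+1)})$. We prove that this rate is minimax optimal. Under the similarity constraint alone, the regret is $O(\sqrt{\log N/N})$ in any dimension, with no smoothness assumption.

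## 1 Introduction

Screening systems in hiring, marketing and recommendation must commit to a candidate long before they learn whether the choice was good. Covariates $X_1,X_2,\dots$ arrive in a stream, the responses $Y_t$ stay hidden, and the analyst wants the candidates with $Y_t$ in a target region. Huo et al. [15] grouped the usual requirements into two types. An *individual constraint* bounds an average cost, such as the false selection rate (FSR). An *interactive constraint* bounds the average similarity between correctly selected candidates.

**Goal and Motivation.** The II-COS procedure of [15] accepts a candidate whenever plug-in estimates of both averages stay within their levels. Its main guarantee [15, Theorems 3.3–3.4 and Corollary 3.5] bounds each violation by a multiple of $N^{-\beta/(2\beta+1)}\sqrt{\log N}$. The analysis assumes that a one-dimensional score carries all the information about the label, and that the score has smooth densities with a positive lower bound. It treats a ratio of expectations in place of the intended expected ratio. It also gives no lower bound on the number of selections.

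Our goal is to remove the error term, the model and the surrogate, while selecting nearly as many good candidates as possible.

**A motivating example: two applicant pools.** Suppose 90% of applicants come from a qualified pool, the rest come from an unqualified one, and the score cannot tell them apart. The local false discovery rate given the score is then exactly $0.1$. If II-COS is asked to diversify across pools, its FSR is at least $0.45$ at nominal level $0.1$ (Section 4). A diversity requirement can thus move the selection to where the score is least reliable.

### 1.1 Our Contributions

We propose Plan–Extend–Certify Selection (PECS) and prove the following.

- **Exact control.** The individual constraint and the original interactive constraint hold with no error term and no distributional assumption (Theorem 3.1). With an added margin, the stopping time may even depend on the hidden responses.
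- **The surrogate.** The ratio of expectations is also controlled exactly, up to a cap on the number of selections that enters the regret only logarithmically. Uncapped control for all distributions is incompatible with a positive selection rate (Theorem 3.2).
- **Efficiency.** An oracle inequality compares PECS with all measurable selection rules (Theorem 3.6). The similarity need not be continuous or positive semidefinite.
- **Optimality.** In the model of [15], the regret attains the minimax rate $N^{-\beta/(2\beta+1)}$. With the interactive constraint alone, it is within a factor $\sqrt{\log N}$ of the minimax rate, with no model (Corollary 3.7 and Theorem 3.8).

### 1.2 Related Works

**Predictive Inference.** Conformal selection [16] controls the FSR in finite samples, and Bai and Jin [5] extend it to general risks. Wu et al. [24] study offline diverse selection with asymptotic error control. Nair et al. [20] and Li et al. [18] combine diversity with finite-sample error control. They work offline and treat diversity as an objective, with no prescribed level.

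Our certification step is an instance of Learn then Test [2]. Yu and Liu [26] use such a step for a ratio risk and a utility on a given finite grid. Monotone pairwise risks are calibrated in [3, 6]. Certification is only as good as the candidates it receives. Our task is to construct a short list that competes with every rule under a possibly nonconvex constraint.

**Online Multiple Testing.** II-COS generalizes the rule of Gang et al. [12]. Xu and Ramdas [25] give finite-sample online false discovery rate control. Ao et al. [4] study regret when local false discovery rates are known, and we borrow their population and hindsight benchmarks. Chzhen et al. [11] learn randomized rules under linear constraints. These four works have no pairwise constraint.

**Sampling of Quadratic Programs.** The value of dense Max-Cut can be estimated from $n$ sampled vertices at rate $n^{-1/4}$ [1, 19], and the optimal rate $n^{-1/2}$ was recently established [7, 8, 13]. We claim no priority for that rate. We need a version that preserves constraints and yields a rule for unseen points, which we prove in Lemmas A.1–A.2. The tools are symmetrization for sample-dependent classes (cf. [10]) and Blackwell's approachability [9], in a form close to herding [23].

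## 2 Plan–Extend–Certify Selection Procedure

### 2.1 Problem Formulation

Let $\theta=\mathbb I\{Y\in\mathcal A\}$ indicate the target region. Let $P$ be the law of $X\in\mathbb R^d$, and let $\eta(x)=\Pr(\theta=1\mid X=x)$. The labeled data $\mathcal D$, of size $N$, and the stream $(X_t,\theta_t)_{t\ge1}$ are i.i.d. The procedure never sees the stream labels. Write $\delta_t\in\{0,1\}$ for its decisions, $R_t=\sum_{i\le t}\delta_i$ and $T_r=\inf\{t:R_t=r\}$.

The costs $G_0,G_1$ and the symmetric similarity $g$ are bounded, nonnegative and measurable. We scale them to take values in $[0,1]$, and fix levels $\alpha,K\in(0,1]$. Put
$$
\mathrm{PC}_T=\sum_{i<j\le T}g(X_i,X_j)\theta_i\theta_j\delta_i\delta_j,\qquad \mathrm{PS}_T=\sum_{i<j\le T}\theta_i\theta_j\delta_i\delta_j .
$$
With $0/0=0$, the individual criterion, the interactive criterion and its surrogate in [15] are
$$
C_1(\delta^T)=\mathbb E\frac{\sum_{i\le T}G_{\theta_i}(X_i)\delta_i}{R_T},\qquad
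\tilde C_2(\delta^T)=\mathbb E\frac{\mathrm{PC}_T}{\mathrm{PS}_T},\qquad
C_2(\delta^T)=\frac{\mathbb E\,\mathrm{PC}_T}{\mathbb E\,\mathrm{PS}_T}.
$$
The FSR is the case $G_0=1$, $G_1=0$.

The user chooses $m\in\{2,3,\dots,\infty\}$. A random time $T\le\infty$ with $R_T<\infty$ is *admissible* in either of two cases:

1. $T$ is a function of $\mathcal D$ and the decisions. This includes every deadline $t$ and every $T_r$.
2. $m<\infty$ and $T\ge T_m$. Here $T$ may depend on anything, including covariates, labels and the future.

### 2.2 Oracle Selection Procedure

A *rule* is a measurable function $a:\mathbb R^d\to[0,1]$. Running it means selecting each $X_t$ independently with probability $a(X_t)$. With $(X',\theta')$ an independent copy of $(X,\theta)$, define
$$
U(a)=\mathbb E[a(X)\theta],\qquad A(a)=\mathbb E[a(X)\{G_\theta(X)-\alpha\}],
$$
$$
Q(a)=\mathbb E[a(X)a(X')\theta\theta'\{g(X,X')-K\}].
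$$
A selected sample has mean cost $\alpha+A(a)/\mathbb Ea(X)$. Two correct selections have mean similarity $K+Q(a)/U(a)^2$. For $\epsilon\in\mathbb R$, let
$$
V(\epsilon)=\sup\{U(a):A(a)\le-\epsilon,\ Q(a)\le-\epsilon\},\qquad \sup\emptyset=0 .
$$
The oracle rate of correct selections is $V=V(0)$. The *regret* of a procedure is
$$
\mathrm{Reg}_t=\mathbb E(V-y_t)_+,\qquad y_t=\frac1t\sum_{i\le t}\theta_i\delta_i .
$$

The next result compares fixed rules with selection in hindsight. Write $\eta_i=\eta(X_i)$. Let $\mathrm{OPT}_t$ be the maximum of $t^{-1}\sum_{i\le t}s_i\eta_i$ over $s\in\{0,1\}^t$, subject to
$$
\sum_{i\le t}s_i\{(1-\eta_i)G_0(X_i)+\eta_iG_1(X_i)-\alpha\}\le0,\qquad
\sum_{i<j\le t}s_is_j\eta_i\eta_j\{g(X_i,X_j)-K\}\le0 .
$$
These are the inequalities that the oracle II-COS maintains, but the maximizer sees all $t$ covariates in advance.

**Proposition 2.1.** *There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le48/\sqrt t$ such that $\mathrm{OPT}_t\le V(-\zeta)+\zeta$.*

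### 2.3 Data-driven PECS Procedure

For some $n\ge2$, split $\mathcal D$ into four blocks:

- a training block, on which any learner fits $\hat\eta:\mathbb R^d\to[0,1]$;
- a planning block, with covariates $Z_1,\dots,Z_n$;
- an extension block, with covariates $Z'_1,\dots,Z'_n$;
- a certification block of $n$ pairs $(\tilde X_i,\tilde\theta_i),(\tilde X_i',\tilde\theta_i')$.

For $w:\mathbb R^d\to[0,1]$, put
$$
u_w=(1-w)G_0+wG_1-\alpha,\qquad k_w(x,x')=w(x)w(x')\{g(x,x')-K\}.
$$
For a finite measure $\sigma$, write $\sigma f=\int f\,d\sigma$ and
$$
\Phi_w(\sigma)=\Big(\sigma w,\ \sigma u_w,\ \iint k_w\,d\sigma\,d\sigma\Big).
$$
Thus $\Phi_\eta(aP)=(U(a),A(a),Q(a))$. A *plan* is a vector $s\in[0,1]^n$, identified with the measure $\sigma_s$ that puts mass $s_i/n$ at $Z_i$. Define the features
$$
\psi(x)=\big(w(x),\,u_w(x),\,n^{-1/2}k_w(x,Z_1),\dots,n^{-1/2}k_w(x,Z_n)\big),\qquad\|\psi(x)\|^2\le3 .
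$$
Finally, choose $H\ge2$ and set
$$
J=\lceil\log_2n\rceil+1,\quad \omega=\frac{(\alpha K)^2}{(2nH)^4},\quad \tau=\sqrt{\frac{\log(6J/\omega)}{2n}},\quad \gamma=\tau+\frac4{\sqrt m}.
$$
The parameter $H$ is needed only for $C_2$. If $C_2$ is of no interest, take $H=2$.

> **Algorithm 1 (PECS).**
>
> **Estimation.** Take $w=\hat\eta$. For $j=0,\dots,J-1$, do the following, breaking ties measurably.
>
> *Plan.* Let $s_j\in[0,1]^n$ maximize the first coordinate of $\Phi_w(\sigma_s)$, subject to the other two being at most $-2^{-j}$. If this is infeasible, take $s_j=0$.
>
> *Extend.* Start from $v_0=0$. For $i=1,\dots,n$, set
> $$a_{j,i}(x)=\mathbb I\{\langle v_{i-1},\psi(x)\rangle>0\},\qquad v_i=v_{i-1}+\sigma_{s_j}\psi-a_{j,i}(Z_i')\psi(Z_i').$$
> Let $a_j=n^{-1}\sum_ia_{j,i}$.
>
> *Certify.* Estimate $U(a_j),A(a_j),Q(a_j)$ by averaging their defining integrands over the $n$ certification pairs. Call the estimates $\hat U_j,\hat A_j,\hat Q_j$. Certify $a_j$ if $\max(\hat A_j,\hat Q_j)\le-\gamma-\tau$.
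>
> **Online decisions.** Run the certified rule $\hat a$ with the largest $\hat U_j$.
>
> **Fallback.** If no rule is certified, put $\hat a=0$. With probability $\alpha/2$, select $X_1$, and then also select $X_2$ if $g(X_1,X_2)<K$. Select nothing else.

The grid of slacks removes any need to know the accuracy of $\hat\eta$. An online decision takes $O(n)$ evaluations of $g$, since it suffices to apply $a_{j,i}$ for a fresh uniform index $i$. For positive semidefinite $g$, such as the RBF kernel, planning is a second-order cone program. The fallback serves only to control $C_2$, because its one dissimilar pair offsets the risk of a false certificate.

## 3 Statistical Performance Guarantees

The first two theorems need no assumption beyond Section 2.1. All proofs are in Appendix A.

**Theorem 3.1 (Exact individual and interactive control).** *For every distribution, every learner, every $n\ge2$ and every admissible $T$, PECS satisfies*
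$$
C_1(\delta^T)\le\alpha\qquad\text{and}\qquad\tilde C_2(\delta^T)\le K .
$$

The surrogate is harder to control without a model. A rare false certificate followed by many selections can dominate both of its expectations.

**Theorem 3.2 (Exact control of the surrogate).**

*(a) In the setting of Theorem 3.1, $C_2(\delta^T)\le K$ whenever $T\ge2$ and $R_T\le H$.*

*(b) If some rule is certified with probability at least $1/n$, then $C_2\le K$ at every deadline $t$ and every $T_r$, regardless of $H$.*

*(c) Let $X$ be uniform on $\{1,2\}$, $Y=\theta$, $g(x,x')=\mathbb I\{x=x'\}$ and $K<1$, and fix $N$. If a procedure has $C_2(\delta^t)\le K$ for all $t$ and all $\eta\in(0,1)^2$, then $\mathbb ER_t/t\to0$ for every such $\eta$.*

Part (c) shows that the cap in (a) cannot simply be deleted. Indeed, for $K>1/2$ and constant $\eta$, selecting everyone meets the interactive constraint.

Validity alone could be achieved by selecting nothing, so we turn to efficiency. Two conditions are used to obtain rates.

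**Assumption 3.3 (Stability).** $|V(\epsilon)-V|\le\Lambda|\epsilon|$ for all $\epsilon\in\mathbb R$.

**Assumption 3.4 (Score model).** For a given score $W=\hat\mu(X)\in[0,1]$, we have $\eta(X)=1-L(W)$. Here $|L(z)-L(z')|\le L_0|z-z'|^\beta$ with $0<\beta\le1$.

Assumption 3.4 is implied by the conditions of [15], read on the range of the score. There $L=(1-\pi)f_0/f$, where $f_0$ and $f$ have Hölder constant $c_\beta$ and $f\ge\ell$, so $L_0=2c_\beta/\ell$ works. Stability holds in the following cases.

**Proposition 3.5.** *(a) If $g$ is positive semidefinite and some rule $a_0$ has $A(a_0),Q(a_0)\le-\rho<0$, then Assumption 3.3 holds with $\Lambda=2\rho^{-3/2}$.*

*(b) For any $g$ and any distribution, Assumption 3.3 holds with a finite $\Lambda$ at Lebesgue-almost every $(\alpha,K)$ with $V>0$.*

**Theorem 3.6 (Oracle inequality).** *Let $\mathrm{err}=\|\hat\eta-\eta\|_{L^1(P)}$. For every distribution there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le2\,\mathbb E\,\mathrm{err}+62\tau+4/\sqrt m$ such that, with probability at least $1-\omega$,*
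$$
U(\hat a)\ge V(4\Xi)-2\Xi .
$$
*Under Assumption 3.3, for every $t$,*
$$
\mathrm{Reg}_t\le(4\Lambda+2)\Big(2\,\mathbb E\,\mathrm{err}+63\tau+\frac4{\sqrt m}\Big)+\frac1{2\sqrt t},
$$
*and $\mathbb E(\mathrm{OPT}_t-y_t)_+\le\mathrm{Reg}_t+48(\Lambda+1)/\sqrt t$.*

**Corollary 3.7.** *Suppose Assumption 3.3 holds, and take $n=\lfloor N/5\rfloor$.*

*(a) Under Assumption 3.4, let $\hat\eta$ be a histogram regression on $W$ with $\lceil N^{1/(2\beta+1)}\rceil$ equal bins. If $\log H\le N^{1/(2\beta+1)}$, then*
$$
\mathrm{Reg}_t\le C(\Lambda,L_0,\alpha,K)\big\{N^{-\beta/(2\beta+1)}+m^{-1/2}+t^{-1/2}\big\}.
$$

*(b) Suppose there is no individual constraint: delete $A$ and $u_w$ throughout, and set $\alpha=1$. Plan and extend with $(x,\theta)$ as the covariate and $w(x,\theta)=\theta$. Certify and run the rules $a_j(\cdot,1)$. Then the bounds on $\tilde C_2$ and $C_2$ remain valid, and without Assumption 3.4,*
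$$
\mathrm{Reg}_t\le C(\Lambda,K)\big\{\sqrt{\log(NH)/N}+m^{-1/2}+t^{-1/2}\big\}.
$$

For deadlines and fixed selection counts, one may take $m=\infty$. The next theorem shows that the dependence on $N$ is optimal in (a), and optimal up to the logarithm in (b).

**Theorem 3.8 (Lower bounds).** *There are absolute constants $c,C>0$ such that the following hold for every procedure that sees only $N$ labeled samples and the stream covariates.*

*(a) Take the FSR with $\alpha=1/4$, $g\equiv1/4$ and $K=1/2$. Some distribution satisfying Assumption 3.4 with $L_0=6$, and the hypothesis of Proposition 3.5(a) with $\rho=1/64$, has*
$$
\mathrm{Reg}_t+\{C_1(\delta^t)-\alpha\}_+\ge cN^{-\beta/(2\beta+1)}-Ct^{-1/2}.
$$

*(b) Take no individual constraint, $g=\mathbb I\{x=x'\}$ on $\{1,2\}$ and $K=5/9$. Some distribution satisfying the hypothesis of Proposition 3.5(a) with $\rho=1/288$ has*
$$
\mathrm{Reg}_t+\{\tilde C_2(\delta^t)-K\}_+\ge cN^{-1/2}-Ct^{-1/2}.
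$$

The distributions in (a) have $W=X$ uniform on $[0,1]$, with bounded Hölder class densities on that interval. Hence the nonparametric error in [15] must appear either as a violation or as regret. PECS places all of it in the regret and removes the logarithm.

## 4 Examples and Evaluation

Three exact calculations show why a new procedure is needed, and why $\gamma$ depends on $m$.

**Validity of II-COS without a sufficient score.** Let $\Pr(X=1)=0.9$, $\Pr(X=2)=0.1$ and $\theta=\mathbb I\{X=1\}$, with a constant score. Take the FSR with $\alpha=0.1$, $g=\mathbb I\{x=x'\}$ and $K=1/2$. Run II-COS with the true value $L\equiv0.1$.

Its individual test always passes. Its interactive test says that the selected counts $r_1,r_2$ from the two pools satisfy $(r_1-r_2)^2\le r_1+r_2$. A member of a least-represented pool is always accepted, so $T_{100}<\infty$. At that time $r_1,r_2\ge45$. Therefore $C_1\ge0.45$ and $\tilde C_2=C_2=1$.

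**Efficiency of the oracle II-COS.** Let $X$ be uniform on $\{-1,0,1\}$ and $\theta\equiv1$. Take the FSR, the RBF kernel $g=0.8^{(x-x')^2}$ and $K=3/4$. The rule $\mathbb I\{x\ne0\}$ has mean similarity $0.7048$, so $V\ge2/3$ and Proposition 3.5(a) applies.

With probability $1/3$, the first arrival is $0$. II-COS selects it and never selects again, since $g(0,\cdot)\ge0.8$. Its regret is therefore at least $2/9-1/(3t)$, even with the distribution known.

**The cost of arbitrary stopping.** Let $\theta$ be independent of $X$, with $\Pr(\theta=0)=\alpha<1$. Selecting everyone controls the FSR at all admissible times of the first kind. Now take any procedure. Stop at $T_m$ if the false proportion there exceeds $\alpha$, and at $T_{2m}$ otherwise. The labels are independent of the decisions, so with $mF\sim\mathrm{Bin}(m,\alpha)$,
$$
C_1\ge\Pr(T_{2m}<\infty)\{\alpha+\tfrac12\mathbb E(F-\alpha)_+\}.
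$$
Validity thus forces $\Pr(T_{2m}=\infty)$ to be at least of order $m^{-1/2}$.

## 5 Concluding Remarks

**Broader Impacts.** With PECS, a poor predictor can reduce the number of selections but cannot invalidate either constraint. A bound on average similarity is not a guarantee of fairness to any particular group.

**Limitations.** The constants are conservative, and we report no numerical experiments. With small $n$ or $m$, PECS may certify no rule and then selects at most two candidates. For indefinite $g$, planning is nonconvex and we make no claim about its running time. We have not shown that the terms $t^{-1/2}$ and $m^{-1/2}$ are sharp under stability, nor that the logarithm in Corollary 3.7(b) is necessary.

## A Proofs

Since $\log(1/\omega)\ge4\log(4n)$ and $J\le\log_2(4n)$, the parameters satisfy
$$
\tau\ge\sqrt{J/n}\ge1/n,\qquad\omega\le\min\{\tau,\alpha/2,K/2\}.\tag{1}
$$

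### A.1 Auxiliary Lemmas

In the first two lemmas, $w$ is fixed, $k=k_w$, and $P_n$ is the empirical measure of $Z_1,\dots,Z_n$.

**Lemma A.1 (From plans to rules).** *There is $\xi=\xi(Z_1,\dots,Z_n)\ge0$ with $\mathbb E\xi\le9/\sqrt n$ such that, for all plans $s$, rules $a$ and vectors $v$,*
$$
\langle v,\sigma_s\psi\rangle\le P\langle v,\psi\rangle_++\xi\|v\|,\tag{2}
$$
$$
\|\Phi_w(\sigma_s)-\Phi_w(aP)\|_\infty\le2\|\sigma_s\psi-P(a\psi)\|+3\xi.\tag{3}
$$

*Proof.* Let $\Psi(x)=(\psi(x),k(x,\cdot))$, an element of the separable Hilbert space $\mathbb R^{n+2}\oplus L^2(P)$. Define
$$
\mathcal F=\{\langle b,\Psi(\cdot)\rangle:\|b\|\le1\},\qquad\xi=\sup_{f\in\mathcal F}|(P_n-P)f_+| .
$$

The class $\mathcal F$ depends on the sample, so we enlarge it before symmetrizing. Take an independent copy $Z''_1,\dots,Z''_n$, and append the coordinates $n^{-1/2}k(x,Z''_i)$ to $\Psi$. The resulting map $\bar\Psi$ satisfies $\|\bar\Psi\|^2\le5$. Its class $\bar{\mathcal F}$ contains $\mathcal F$ and is unchanged when $Z_i$ and $Z_i''$ are swapped. With independent uniform signs $\varepsilon_i$, Jensen's inequality and this invariance give
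$$
\mathbb E\xi\le\mathbb E\sup_{\bar{\mathcal F}}\Big|\frac1n\sum_i\varepsilon_i\{f_+(Z_i)-f_+(Z_i'')\}\Big|\le2\,\mathbb E\sup_{\bar{\mathcal F}}\Big|\frac1n\sum_i\varepsilon_if_+(Z_i)\Big| .
$$
The contraction inequality [17, Theorem 4.12] says that composing with a 1-Lipschitz function vanishing at $0$ at most doubles such an average. Applied conditionally on both samples, it gives
$$
\mathbb E\xi\le4\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_i\bar\Psi(Z_i)\Big\|\le4\sqrt{5/n}\le9/\sqrt n .
$$

Inequality (2) follows from $\langle v,\sigma_s\psi\rangle\le P_n\langle v,\psi\rangle_+$.

For (3), let $d=\|\sigma_s\psi-P(a\psi)\|$. The first two coordinates differ by at most $d$. Put
$$
h(x)=\int k(x,y)\,d(\sigma_s-aP)(y).
$$
By the symmetry of $k$, the third coordinates differ by $(\sigma_s+aP)h$, whose absolute value is at most $P_n|h|+P|h|$.

The last $n$ coordinates of $\sigma_s\psi-P(a\psi)$ are $n^{-1/2}h(Z_i)$, so $P_n|h|\le d$. Moreover, $h=\langle b,\Psi\rangle$ with $b=(0,0,s/\sqrt n,-a)$ and $\|b\|\le\sqrt2$. Since $|h|=h_++(-h)_+$, we obtain $P|h|\le P_n|h|+2\sqrt2\,\xi$. This proves (3). ∎

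**Lemma A.2 (Extension error).** *The errors $d_j=\|\sigma_{s_j}\psi-P(a_j\psi)\|$ satisfy $\mathbb E\max_jd_j\le15\sqrt{J/n}$.*

*Proof.* Condition on the planning block, and fix $j$. The increments of $v_i$ have squared norm at most $12$. Also $\langle v_{i-1},P(a_{j,i}\psi)\rangle=P\langle v_{i-1},\psi\rangle_+$. Hence (2) gives
$$
\mathbb E[\|v_i\|^2\mid Z'_1,\dots,Z'_{i-1}]\le\|v_{i-1}\|^2+2\xi\|v_{i-1}\|+12 .
$$
So $q_i=(\mathbb E\|v_i\|^2)^{1/2}$ satisfies $q_i^2\le(q_{i-1}+\xi)^2+12$. By induction, $q_i\le i\xi+\sqrt{12i}$. Next,
$$
\sigma_{s_j}\psi-P(a_j\psi)=\frac{v_n}n+\frac1n\sum_i\{a_{j,i}(Z_i')\psi(Z_i')-P(a_{j,i}\psi)\}.
$$
The last term is an average of martingale differences, with $L^2$ norm at most $\sqrt{3/n}$. Thus $(\mathbb Ed_j^2)^{1/2}\le\xi+6/\sqrt n$. Now use $\max_jd_j\le(\sum_jd_j^2)^{1/2}$ and average over the planning block. ∎

From here on, write $D_T=\mathrm{PC}_T-K\,\mathrm{PS}_T$.

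**Lemma A.3 (Running a safe rule).** *Run a fixed rule $a$ with $A(a),Q(a)\le-\gamma$. At every admissible $T$, we have $C_1\le\alpha-\tau$ and $\tilde C_2\le K-\tau$. If also $T\ge2$ and $R_T$ is bounded, then $\mathbb ED_T\le-\gamma/4$.*

*Proof.* Since $Q<0$, we have $B:=\mathbb Ea(X)\ge U>0$. Put $p=U/B$. The triples $(X_t,\theta_t,\delta_t)$ are i.i.d. Therefore the successive selected samples are i.i.d. and independent of the decision sequence. Likewise, the covariates of the successive correct selections are i.i.d., and independent of the decisions and the selected labels. The mean cost and the mean similarity are
$$
\bar c=\alpha+A/B\in[0,\alpha-\gamma],\qquad\bar g=K+Q/U^2\in[0,K-\gamma/p^2].
$$

*Times of the first kind.* By independence, $C_1=\bar c\Pr(R_T>0)$ and $\tilde C_2=\bar g\Pr(\mathrm{PS}_T>0)$. If $T\ge2$, then $\Pr(R_T\ge2)\ge B^2$, and so
$$
\mathbb ED_T=\mathbb E\tbinom{R_T}2\,Q/B^2\le Q\le-\gamma .
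$$

*Times $T\ge T_m$.* Let $\Gamma_r$ be a U-statistic of order one or two in $r$ i.i.d. variables, with kernel values in an interval of length one. The sequence $\Gamma_r$ is a reverse martingale [21, Chapter 5]. By [14, Section 5], for $M\ge2$,
$$
\mathbb E\exp\{\lambda(\Gamma_M-\mathbb E\Gamma_M)\}\le\exp\{\lambda^2/(8\lfloor M/2\rfloor)\}.
$$
Put $\Gamma_M^*=\sup_{r\ge M}(\Gamma_r-\mathbb E\Gamma_r)_+$. Doob's inequality gives
$$
\Pr(\Gamma_M^*>x)\le\exp(-Mx^2/2),\qquad\mathbb E\Gamma^*_M\le\sqrt{\pi/(2M)}.\tag{4}
$$
Applied to the costs, this yields $C_1\le\bar c+\sqrt{\pi/(2m)}\le\alpha-\tau$.

Let $S\sim\mathrm{Bin}(m,p)$ count the correct selections among the first $m$. Then $\mathrm{PC}_T/\mathrm{PS}_T\le\bar g+\Gamma^*_{S\vee2}$, where $\Gamma$ is the U-statistic of $g$ along the correct selections. This sequence is independent of $S$, and
$$
\mathbb E\frac1{S\vee2}\le\frac32\,\mathbb E\frac1{S+1}\le\frac3{2mp}.
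$$
Therefore $\tilde C_2\le K-\gamma/p^2+2/\sqrt{mp}\le K-\tau$.

Finally, $D_T=\binom{R_T}2\Gamma_{R_T}$, where $\Gamma$ now has kernel $\theta\theta'(g-K)$ along all selections. Its mean is $Q/B^2\le-\gamma$. Splitting $r\ge m$ into the ranges $[M,2M)$ with $M=2^im$ gives
$$
D_T\le-\binom m2\frac\gamma2+\sum_M2M^2(\Gamma_M^*-\gamma/2)_+ .
$$
By (4), $\mathbb E(\Gamma_M^*-\gamma/2)_+\le2(M\gamma)^{-1}\exp(-M\gamma^2/8)$. Since $m\gamma^2\ge16$,
$$
\mathbb ED_T\le-\frac{m^2\gamma}8+\frac{4m}\gamma\sum_{i\ge0}2^i\exp(-2^{i+1})\le-\frac{m^2\gamma}8+\frac m\gamma\le-\frac{m^2\gamma}{16}\le-\frac\gamma4 .\qquad∎
$$

### A.2 Proof of Proposition 2.1

Apply Lemma A.1 to $X_1,\dots,X_t$ with $w=\eta$, and let $s$ attain $\mathrm{OPT}_t$. The first coordinate of $\Phi_\eta(\sigma_s)$ is $\mathrm{OPT}_t$, and the second is at most $0$. The third is at most $1/t$, the contribution of the diagonal.

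The convex set $\{P(a\psi):a\text{ a rule}\}$ has support function $v\mapsto P\langle v,\psi\rangle_+$. By (2), its distance from $\sigma_s\psi$ is at most $\xi$. Choose $a$ with $\|\sigma_s\psi-P(a\psi)\|\le\xi+1/t$, and put $\zeta=5\xi+3/t$. By (3), $A(a),Q(a)\le\zeta$ and $U(a)\ge\mathrm{OPT}_t-\zeta$. ∎

### A.3 Proof of Theorem 3.1

Let $\mathcal E$ be the event that all $3J$ certification estimates lie within $\tau$ of their targets. Given the other blocks, each estimate averages $n$ i.i.d. terms from an interval of length one. Hoeffding's inequality gives
$$
\Pr(\mathcal E^c)\le6J\exp(-2n\tau^2)=\omega .
$$

Let $\mathcal C$ be the event that some rule is certified, and let $\mathcal B=\mathcal C\setminus\mathcal E$. Condition on $\mathcal D$.

- On $\mathcal C\cap\mathcal E$, Lemma A.3 applies to $\hat a$.
- On $\mathcal C^c$, the fallback makes the conditional values of $C_1$ and $\tilde C_2$ at most $\alpha/2$ and $K/2$.

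By (1), the conditional values are thus at most $\alpha-\omega$ and $K-\omega$ outside $\mathcal B$. On $\mathcal B$ they are at most $1$, and $\Pr(\mathcal B)\le\omega$. Averaging proves the theorem. ∎

### A.4 Proof of Theorem 3.2

**(a)** We must show $\mathbb ED_T\le0$. Let
$$
\kappa=\mathbb E[\theta\theta'\{K-g(X,X')\}_+]\le1 .
$$
In the fallback, $\mathbb E[D_T\mid\mathcal D]=-\alpha\kappa/2$. With Lemma A.3 and (1), this gives $\mathbb E[D_T\mid\mathcal D]\le-\alpha\kappa/(4n)$ outside $\mathcal B$.

This slack may be tiny, but then a certificate is also unlikely. Put $E_i=\tilde\theta_i\tilde\theta_i'\{K-g(\tilde X_i,\tilde X_i')\}_+\in[0,1]$. If $a_j$ is certified, then $\sum_iE_i\ge-n\hat Q_j\ge2n\tau\ge2$. Consequently
$$
\sum_{i\ne l}E_iE_l\ge\Big(\sum_iE_i\Big)^2-\sum_iE_i\ge2 .
$$
Markov's inequality gives $\Pr(\mathcal C)\le n^2\kappa^2$. Hence
$$
\Pr(\mathcal B)\le\min(\omega,n^2\kappa^2)\le n\kappa\sqrt\omega\le\frac{\alpha\kappa}{4nH^2}.
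$$
Since $D_T\le H^2/2$ and $\Pr(\mathcal B^c)\ge1/2$,
$$
\mathbb ED_T\le-\frac{\alpha\kappa}{8n}+\frac{\alpha\kappa}{8n}=0 .
$$

**(b)** In the fallback, $D_T\le0$. On $\mathcal C$, the conditional mean of $D_t$ is $\binom t2Q(\hat a)$. That of $D_{T_r}$ is $\binom r2Q(\hat a)/(P\hat a)^2$. In both cases the factor after the binomial coefficient is at most $-1/n$ on $\mathcal C\cap\mathcal E$, and at most $1$ on $\mathcal B$. The claim follows from
$$
\Pr(\mathcal C\cap\mathcal E)\ge1/n-\omega\ge n\omega\ge n\Pr(\mathcal B).
$$

**(c)** The labeled data take finitely many values $z$. Given $\mathcal D=z$, the joint law of the stream covariates and the decisions does not depend on $\eta$. Let $r_1,r_2$ be the numbers selected from the two groups by time $t$, divided by $t$.

Take any subsequence of times along which, for every $z$, the limits
$$
\mathbb E[r_1^2\mid z]\to x_z,\qquad\mathbb E[r_1r_2\mid z]\to x_z'
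$$
exist. Then $x'_z\le\sqrt{x_z}$. Divide $\mathbb ED_t\le0$ by $t^2/2$, drop the nonnegative contribution of pairs within group 2, and pass to the limit. At $\eta=(1/2,\epsilon)$ this gives
$$
\sum_z\Pr{}_\epsilon(z)\{(1-K)x_z/4-K\epsilon x_z'\}\le0 .
$$

As $\epsilon\to0$, we have $\Pr_\epsilon(z)\asymp\epsilon^{j(z)}$, where $j(z)$ counts the positive labels in group 2. Suppose some $x_z>0$, and let $j$ be the least $j(z)$ among such $z$. The positive terms then have order at least $\epsilon^j$, while the negative terms are $O(\epsilon^{j+1})$. This is a contradiction. So $r_1\to0$ in $L^2$, and by symmetry so does $r_2$. ∎

### A.5 Proof of Proposition 3.5

**(a)** The function $\|a\|_g=\{Q(a)+KU(a)^2\}^{1/2}$ is a seminorm. Thus $F(a)=\|a\|_g-\sqrt KU(a)$ is convex, and
$$
Q(a)=F(a)\{\|a\|_g+\sqrt KU(a)\}.
$$
The factor in braces lies in $[\sqrt KU(a),2]$. In particular $F(a_0)\le-\rho/2$. Also $KU(a_0)^2\ge-Q(a_0)\ge\rho$.

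Let $\epsilon>0$ and $\lambda=2\epsilon\rho^{-3/2}$. We may assume $\lambda\le1$. In computing $V$ and $V(-\epsilon)$, it suffices to consider rules with $U(a)\ge U(a_0)$. For these the factor in braces is at least $\sqrt\rho$. Put $a_\lambda=(1-\lambda)a+\lambda a_0$, so that $U(a_\lambda)\ge\max\{U(a)-\lambda,U(a_0)\}$.

If $A(a),Q(a)\le0$, then $A(a_\lambda)\le-\lambda\rho\le-\epsilon$ and $Q(a_\lambda)\le-\lambda\rho^{3/2}/2=-\epsilon$. Hence $V(\epsilon)\ge V-\lambda$.

If $A(a),Q(a)\le\epsilon$, then $A(a_\lambda)\le\epsilon-\lambda\rho\le0$ and $F(a_\lambda)\le\epsilon/\sqrt\rho-\lambda\rho/2=0$. Hence $V\ge V(-\epsilon)-\lambda$.

**(b)** Let $v(u)\in[0,1]$ be the oracle value at levels $(\alpha+u,K+u)$. It is nondecreasing in $u$. By Lebesgue's theorem on monotone functions and Fubini's theorem, it is differentiable at $0$ for almost every $(\alpha,K)$. Being bounded, it then satisfies $|v(u)-V|\le\lambda_0|u|$ for all $u$ and some finite $\lambda_0$. Put $u=4\epsilon/V^2$.

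A rule that is feasible at the levels lowered by $u$, and has $U\ge V/2$, satisfies $A,Q\le-\epsilon$ at the original levels. So $V(\epsilon)\ge v(-u)$ if $v(-u)>V/2$. Otherwise $V\le2\lambda_0u$. In both cases $V-V(\epsilon)\le2\lambda_0u$.

A rule with $A,Q\le\epsilon$ and $U\ge V$ is feasible at the levels raised by $u$. So $V(-\epsilon)\le V+\lambda_0u$. We may therefore take $\Lambda=8\lambda_0/V^2$. ∎

### A.6 Proof of Theorem 3.6

Write $\epsilon_j=2^{-j}$ and $w=\hat\eta$. For every rule $a$,
$$
\|\Phi_w(aP)-\Phi_\eta(aP)\|_\infty\le2\,\mathrm{err}.\tag{5}
$$

Whenever the set defining $V(2\epsilon_j)$ is nonempty, fix a nonrandom rule $a_j^*$ in it with $U(a_j^*)\ge V(2\epsilon_j)-\tau$. Otherwise take $a_j^*=0$. Let
$$
s_j^*=(a_j^*(Z_i))_{i\le n},\qquad b_j=\|\Phi_w(\sigma_{s_j^*})-\Phi_w(a_j^*P)\|_\infty .
$$
Given $w$, the first two coordinates of $\Phi_w(\sigma_{s_j^*})$ are unbiased, with variance at most $1/(4n)$. The third is within $1/n$ of an unbiased U-statistic with variance at most $1/(2n)$. Thus $\mathbb Eb_j^2\le3/n$, and $\mathbb E\max_jb_j\le\sqrt{3J/n}$. Define
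$$
\Xi=\gamma+2\tau+2\,\mathrm{err}+3\xi+2\max_jd_j+\max_jb_j .
$$
Lemmas A.1–A.2 and (1) give the stated bound on $\mathbb E\Xi$.

Work on the event $\mathcal E$. If $\Xi>1$, the oracle inequality is trivial. Otherwise, since $\Xi\ge1/n$, some $j\le J-1$ has $\Xi\le\epsilon_j<2\Xi$. We may assume $V(2\epsilon_j)>0$, since otherwise $V(4\Xi)=0$.

By (5), the last two coordinates of $\Phi_w(\sigma_{s_j^*})$ are at most $-2\epsilon_j+2\,\mathrm{err}+b_j\le-\epsilon_j$. So the $j$th planning problem is feasible, and its value is at least $V(2\epsilon_j)-\tau-2\,\mathrm{err}-b_j$.

By (3) and (5), the vector $(U,A,Q)(a_j)$ is within $2\,\mathrm{err}+2d_j+3\xi$ of $\Phi_w(\sigma_{s_j})$. Hence $A(a_j),Q(a_j)\le-\gamma-2\tau$, and $a_j$ is certified. It follows that
$$
U(\hat a)\ge U(a_j)-2\tau\ge V(2\epsilon_j)-2\Xi\ge V(4\Xi)-2\Xi .
$$

On $\mathcal C$, given $\mathcal D$, the variable $y_t$ has mean $U(\hat a)$ and variance at most $1/(4t)$. In the fallback, $y_t\ge0=U(\hat a)$. Stability therefore gives
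$$
\mathrm{Reg}_t\le(4\Lambda+2)\mathbb E\Xi+\omega+\frac1{2\sqrt t},
$$
and $\omega\le\tau$. The last claim follows from Proposition 2.1 and stability. ∎

### A.7 Proof of Corollary 3.7

**(a)** Let $M$ be the number of bins, and $n_0\ge N/5$ the training size. Suppose bin $b$ has probability $p_b$ and contains $N_b$ training points. Its estimate is the mean label, or $0$ if the bin is empty. Given $N_b$, the expected absolute deviation of this estimate from the population bin mean is at most $(N_b+1)^{-1/2}$. Since $\mathbb E(N_b+1)^{-1}\le1/(n_0p_b)$,
$$
\mathbb E\,\mathrm{err}\le L_0M^{-\beta}+\sum_b\sqrt{p_b/n_0}\le L_0M^{-\beta}+\sqrt{M/n_0}.
$$
This bound and $\tau$ are both $O(N^{-\beta/(2\beta+1)})$. Apply Theorem 3.6.

**(b)** For the enlarged covariate $(x,\theta)$, the function $w=\theta$ is the true regression function, so $\mathrm{err}=0$. The quantities $U$, $Q$ and their estimates depend on a rule only through $a(\cdot,1)$. Therefore $V(\cdot)$ is unchanged, and running $a(\cdot,1)$ needs no stream label. None of the arguments for $\tilde C_2$, $C_2$ or the regret is affected by deleting the second coordinate. ∎

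### A.8 Proof of Theorem 3.8

We use the methods of Assouad and Le Cam [22], Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound
$$
\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}.
$$
Write $y=y_t$ and $S=(V-y)_+$. Because the criteria are expected ratios, we first prove pathwise inequalities.

**(a)** Let $X=W$ be uniform on $[0,1]$. Put $M=\lceil N^{1/(2\beta+1)}\rceil$ and $\Delta=M^{-\beta}/8$. Split $[1/2,3/4]$ into $M$ equal cells. For $\varsigma\in\{\pm1\}^M$, define
$$
\eta(x)=\begin{cases}1,&x\le1/4,\\ 3/2-2x,&1/4\le x\le1/2,\\ 1/2+\varsigma_j\Delta\sin\{8\pi M(x-1/2)\},&x\text{ in cell }j,\\ 1/2,&x\ge3/4.\end{cases}
$$
Its Hölder constant is at most $2+\pi\le6$. The rule $\mathbb I_{[0,1/4]}$ has $A=-1/16$ and $Q=-1/64$.

Every rule has $Q\le0$ and $U-2A=3P\{a(\eta-1/2)\}$. Direct integration shows that the rule
$$
\mathbb I\{\eta>1/2\}+(1/2+4\Delta/\pi)\,\mathbb I_{[3/4,1]}
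$$
has $A=0$. Hence $V\ge V_*:=3P(\eta-1/2)_+\ge9/16$.

Let $r=R_t/t$, and let $F$ be the false selection proportion. Define
$$
\ell=\frac3t\sum_{i\le t:\,X_i\in[1/2,3/4]}|\eta_i-\tfrac12|\;\mathbb I\big\{\delta_i\ne\mathbb I(\eta_i>\tfrac12)\big\}\le3\Delta,
$$
$$
\nu=\frac3t\sum_{i\le t}\big\{\delta_i(\theta_i-\eta_i)+(\eta_i-\tfrac12)_+\big\}-V_* .
$$
Given the covariates and decisions, the stream labels are independent with means $\eta_i$. Thus $\mathbb E|\nu|\le3/\sqrt t$. Moreover,
$$
2r(F-\tfrac14)=y-\frac3t\sum_{i\le t}\delta_i(\theta_i-\tfrac12)\ge y-V_*+\ell-\nu\ge\ell-S-|\nu| .
$$
If $S\le1/4$, then $r\ge y\ge1/4$, and we obtain
$$
F-\tfrac14\ge\ell/2-2S-2|\nu|.\tag{6}
$$
If $S>1/4$, the right side of (6) is below $-1/4$, so (6) holds in that case too.

Flipping one sign changes the law of $\mathcal D$ by at most $5N\Delta^2/M\le5/64$ in KL divergence, and so by at most $1/2$ in total variation. The law of the stream covariates does not change. For uniform $\varsigma$, given these covariates, each error indicator in $\ell$ therefore has mean at least $1/4$. This gives
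$$
\mathbb E\ell\ge3\cdot\frac14\cdot\frac14\cdot\frac{2\Delta}\pi\ge\frac\Delta9 .
$$
Averaging (6), some $\varsigma$ satisfies $C_1-\alpha+2\,\mathrm{Reg}_t\ge\Delta/18-6/\sqrt t$.

**(b)** Let $X$ be uniform on $\{1,2\}$, with $\eta(1)=1$ and $\eta(2)=p\in\{1/4,1/4+h\}$, where $h=1/(4\sqrt N)$. The rule $a=(p,1)$ has $Q=-p^2/18\le-1/288$. The rule $a=(2p,1)$ has $Q=0$, so $V\ge3p/2$.

Write $y=y^{(1)}+y^{(2)}$ according to group. Define
$$
\nu=\Big|\frac1t\sum_{i\le t}\theta_i\mathbb I\{X_i=2\}-\frac p2\Big|,\qquad\varepsilon=S+2\nu+\frac1t .
$$
Then $y^{(2)}\le p/2+\nu$ and $y^{(1)}\ge p-S-\nu$. Consequently
$$
y^{(1)}-2y^{(2)}\ge|y^{(1)}-p|-2\varepsilon .
$$
If $\varepsilon\le1/16$, then $2y^{(1)}-y^{(2)}\in[1/4,2]$ and $y(y-1/t)\in[5/64,1]$. In that case
$$
\frac{\mathrm{PC}_t}{\mathrm{PS}_t}-K=\frac{2(y^{(1)}-2y^{(2)})(2y^{(1)}-y^{(2)})-4y/t}{9y(y-1/t)}\ge\frac{|y^{(1)}-p|}{18}-C\varepsilon .
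$$
For $\varepsilon>1/16$, the same lower bound holds trivially once $C\ge32$.

The statistic $y^{(1)}$ is observable, because $\eta(1)=1$. The two laws of $\mathcal D$ have KL divergence at most $8Nh^2/3=1/6$, and so total variation at most $1/2$. One of them therefore has $\mathbb E|y^{(1)}-p|\ge h/4$. Taking expectations, and using $\mathbb E\varepsilon\le\mathrm{Reg}_t+2/\sqrt t$, completes the proof. ∎
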